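# Sharp Orders and Pollution of Sum-Up Rounding along the Hilbert Curve for the Planar Cloaking Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sum-up rounding turns a fractional material distribution into a binary one. We determine how fast the resulting Helmholtz fields converge in $L^2$ when two materials are placed on a planar square grid of width $h$ that is traversed along the Hilbert curve. At a fixed wave number $k$, the best order that holds uniformly for all controls is one. For controls that are piecewise constant on a fixed dyadic grid, it is exactly
$$3-\log_4(4+\sqrt5)=1.679\ldots,$$
and the constant control $1/5$ attains it. For almost every choice of the values of such a control, the order is exactly two. For these values, rounding also suffers from a pollution effect. If $kh$ is small and a fixed share of the field lies in a disc of fractional material, the relative error is at least a multiple of $\min\{1,k^3h^2\}$. Under a nontrapping resolvent bound, it is at most a multiple of $k^3h^2$ once this quantity is small.

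## 1 Introduction

An electromagnetic cloak is an arrangement of material in a design region $D_c$ that keeps an incident wave away from a second region. Its design can be posed as a topology optimization problem [8] or as an integer control problem for the Helmholtz equation. Leyffer, Manns, and Winckler [13] treat the latter by solving a continuous relaxation and applying sum-up rounding (SUR). They prove that the rounded fields converge to the relaxed field as the mesh width $h$ tends to zero.

Section 5.2 of [13] reports two observations that this theory does not explain. First, the error appears to be proportional to the cell volume $h^2$. Second, convergence sets in much later when the wave number $k$ grows. We ask whether order two is real, and how fine the rounding grid must be for a given $k$.

SUR has been analyzed for time-dependent problems in [17] and for multidimensional domains in [15, 19]. Convergence rates for roundings with a bounded accumulated error are derived in [11], and rates for randomized roundings in [12]. In our setting, the bound on the accumulated error gives order one, and we show that no estimate that is uniform in the control can do better. Quadrature along the Hilbert curve has a similar gap. The deterministic discrepancy bound of [9] corresponds to order one, whereas the bounds in [9, 14] that correspond to order two use random sampling.

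We study two materials, a square design region in the plane, a smooth contrast, Robin boundary conditions, and the Hilbert ordering. For controls that are piecewise constant on a fixed dyadic grid, the order depends on the arithmetic of their values. It is always at least
$$p:=3-\log_4(4+\sqrt5)=1.679\ldots$$
It equals $p$ if some value, taken on a square where the contrast is nonzero, is a reduced fraction whose denominator is an odd multiple of five. It equals two for almost every choice of values (Theorems 4.2, 4.3, and 5.1). Thus the observed order is typical but fails on a dense set. For a general control of bounded variation, we prove order two up to a logarithm, in the mean square over constant shifts (Theorem 4.4).

For typical values we also determine the dependence on $k$. We prove the lower bound $c\min\{1,k^3h^2\}$ when $kh$ is small and a fixed share of the field lies in a disc of fractional material. For a class of nontrapping scatterers we obtain matching bounds (Corollary 5.2). In that class, a fixed number of cells per wavelength does not suffice, and a small prescribed error requires of the order of $k^3$ cells. This is the pollution law of linear finite elements [10], although here the state equation is solved exactly.

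Several of our tools come from elsewhere. SUR is a first-order sigma-delta quantizer, and Güntürk [7] used exponential sums to improve the basic error bound for such quantizers on the line. The digital description of the Hilbert curve is known [1, 18]. We estimate the resulting trigonometric products by the pairing argument of Gelfond [5] and by a transfer operator, as Fouvry and Mauduit [4] do for the Thue–Morse sequence. The quadratic term behind the pollution is the analogue of the effective potential for periodic oscillations [3]. Wave-number-explicit upper bounds for periodic homogenization are given in [2]. These homogenization results do not cover rounded designs, which need not be periodic.

### 1.1 Structure of the Paper

Section 2 introduces the state equation. Section 3 analyzes SUR along the Hilbert curve. Section 4 derives the convergence orders, and Section 5 proves the pollution effect. We conclude in Section 6.

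### 1.2 Notation

We write $\|\cdot\|$ for the norm of $L^2(D)$, $\|t\|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$, and $\mathrm e(t)=\exp(2\pi\mathrm it)$. The representative of $t$ modulo one in $(-1/2,1/2]$ is $\psi(t)$. Dyadic squares are open subsets of $(0,1)^2$.

The mesh width is $h=2^{-n}$. We fix a smooth $\mathbb Z^2$-periodic function $\eta_1\ge0$ of mean one that vanishes near the edges of the unit square, and we put $\eta(x)=\eta_1(x/h)$.

Positive constants $c,C$ may change from line to line. They never depend on the levels $m,n$. They depend on $k$ and the incident field only where these are declared fixed.

## 2 State Equation

The following assumption is in force throughout.

**Assumption 2.1** (Domain and data)**.** *The bounded Lipschitz domain $D\subset\mathbb R^2$ contains the closure of $D_c=(0,1)^2$. The contrast $q\in C^\infty(\overline D)$ is nonnegative and not identically zero on $D_c$. We have $k\ge1$, and the incident field $u_0\not\equiv0$ solves $\Delta u_0+k^2u_0=0$ in $\mathbb R^2$.*

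A *control* is a measurable function $w:D\to[0,1]$ that vanishes outside $D_c$. It is a *step control* if it is constant on each square of some dyadic grid. The total field $U=U(w)\in H^1(D)$ solves
$$
\mathfrak a_w(U,v):=\int_D\big(\nabla U\cdot\nabla\bar v-k^2(1+qw)U\bar v\big)-\mathrm ik\int_{\partial D}U\bar v=\int_{\partial D}(\partial_\nu u_0-\mathrm iku_0)\bar v \tag{2.1}
$$
for all $v\in H^1(D)$. This is equation (2.4) of [13] for the scattered field $U-u_0$. By the Fredholm alternative and unique continuation, the problem is well posed, and $U$ vanishes on no open subset of $D$.

Let $K=K(k,w)$ be the least number $K\ge1$ such that $k^2\|y\|\le K\|f\|$ whenever $\mathfrak a_w(y,v)=\int_Df\bar v$ for all $v$. The *nontrapping bound* is $K\le Ck$. We use the standard interior estimate
$$
\sum_{i=0}^2k^{-i}\|\nabla^iv\|_{L^2(D')}\le C\big(\|v\|+k^{-2}\|\Delta v\|\big),\qquad D'\Subset D. \tag{2.2}
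$$

For two controls $w,\tilde w$ with fields $U,\tilde U$, put $d=w-\tilde w$ and $Z=\tilde U-U$. Then
$$
(\Delta+k^2(1+qw))Z=k^2qd\,\tilde U,\qquad(\Delta+k^2(1+q\tilde w))Z=k^2qd\,U. \tag{2.3}
$$

**Lemma 2.2.** *With this notation, the following statements hold.*

1. *There is a function $y$ with $\|y\|+k^{-2}\|\Delta y\|\le CK\|Z\|$ and $\|Z\|^2=\int d\,q\tilde Uy$.*
2. *Fix $k$, $u_0$, and $w$. Let $w$ be constant and $qU\neq0$ on an open set $O$, and let $\phi\in C_c^\infty(O)$. Then $|\int d\,\phi|\le C_\phi\|Z\|$, with $C_\phi$ independent of $\tilde w$.*

*Proof.* Let $y$ solve $\mathfrak a_w(y,v)=-k^2\int\bar Z\bar v$. The bound on $y$ follows from the definition of $K$ and the equation. Moreover,
$$-k^2\|Z\|^2=\mathfrak a_w(y,\bar Z)=\mathfrak a_w(Z,\bar y)=-k^2\int qd\,\tilde Uy.$$
For the second claim, multiply the second equation in (2.3) by $\phi/(qU)\in C_c^\infty(O)$ and integrate by parts twice. □

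## 3 Sum-Up Rounding along the Hilbert Curve

We first express the rounding error through a flux along the curve. We then bound this flux from above and identify the frequency at which it is largest.

### 3.1 The Rounding Algorithm

Consider the similarities
$$
\begin{aligned}
H_0(x)&=\tfrac12(x_2,x_1),&H_1(x)&=\tfrac12(x_1,1+x_2),\\
H_2(x)&=\tfrac12(1+x_1,1+x_2),&H_3(x)&=\tfrac12(2-x_2,1-x_1).
\end{aligned}
$$
The Hilbert ordering of level $m$ has $M=4^m$ cells. It is defined by $T^0_1=D_c$ and $T^{m+1}_{iM+j}=H_i(T^m_j)$. The cells in any dyadic square are consecutive and form a similar copy of a Hilbert ordering.

We omit the level when it is clear. Consecutive cells $T_j,T_{j+1}$ share an edge. We denote its midpoint by $y_j$ and its unit normal pointing into $T_{j+1}$ by $\tau_j$. The mean of $\phi$ over $T_j$ is $\langle\phi\rangle_j$.

On level $n$, SUR starts from $s_0=0$ and sets
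$$
\omega_j=\begin{cases}1,&s_{j-1}+\langle w\rangle_j>1/2,\\0,&\text{otherwise,}\end{cases}\qquad s_j=s_{j-1}+\langle w\rangle_j-\omega_j.
$$
This is Algorithm 2 of [13] for two materials. The rounded control is $w_n=\sum_j\omega_j1_{T_j}$, and we study the relative error
$$E_n(w):=\frac{\|U(w_n)-U(w)\|}{\|U(w)\|}.$$

By induction, $s_j=\psi(\sum_{i\le j}\langle w\rangle_i)$. If $w=\alpha$ on a dyadic square, we therefore have $s_j=\psi(\beta+j\alpha)$ there for some $\beta$. If $\alpha\in\{0,1\}$, then $w_n=w$ on that square.

Let $\bar w$ be the cellwise mean of $w$. If the dyadic square $Q$ consists of the cells $j_0<j\le j_1$, summation by parts gives
$$
\int_Q(\bar w-w_n)\phi=h^2\big(s_{j_1}\langle\phi\rangle_{j_1}-s_{j_0}\langle\phi\rangle_{j_0+1}\big)-h^2\sum_{j_0<j<j_1}s_j\big(\langle\phi\rangle_{j+1}-\langle\phi\rangle_j\big). \tag{3.1}
$$
Any gain over order one must come from cancellation in the flux $s_j\tau_j$. For $\sigma\in\{0,1\}$ we measure this cancellation on level $m$ by
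$$
\mathcal F^\sigma_m(\alpha):=1+\sup_{\beta,G}\Big|\sum_{j=1}^{M-1}\psi(\beta+j\alpha)\,G(y_j)\,\tau_j\Big|,
$$
where $\beta\in\mathbb R$ and $G$ ranges over the polynomials of degree at most $\sigma$ with $|G|\le1$ on $D_c$.

### 3.2 A Product Formula

Let $\varepsilon_j$ be $-1$ raised to the number of digits $3$ in the base-four expansion of $j$. On level $m$,
$$
\tau_j\cdot(1,1)=\varepsilon_j,\qquad\tau_j\cdot(1,-1)=\varepsilon_{M-j}; \tag{3.2}
$$
compare [1]. Indeed, the linear part of $2H_i$ multiplies these two components by $\varepsilon_i$ and $\varepsilon_{3-i}$, respectively. The steps between the four copies are $(0,1)$, $(1,0)$, and $(0,-1)$. Hence (3.2) follows by induction from $\varepsilon_{iM+j}=\varepsilon_i\varepsilon_j$ for $0\le j<M$.

With $P(z)=1+z+z^2-z^3$, we have
$$
\Pi_m(\theta):=\sum_{j=0}^{M-1}\varepsilon_j\mathrm e(j\theta)=\prod_{i=0}^{m-1}P(\mathrm e(4^i\theta)).
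$$
We put $\lambda:=\sqrt{4+\sqrt5}=2^{3-p}$ and note that $\lambda>2$.

**Lemma 3.1.** *We have $|\Pi_m(\theta)|\le2\lambda^m$ for all $\theta$. Moreover, there is $\mu\in(1,2)$ such that*
$$\int_0^1|\Pi_m(\theta)|\,g(4^m\theta)\,\mathrm d\theta\le C\mu^m\int_0^1g(\theta)\,\mathrm d\theta$$
*for every continuous $1$-periodic function $g\ge0$.*

*Proof.* We have $|P(e^{\mathrm it})|^2=f(\cos t)$ with $f(x)=4+8x-8x^3$. This function satisfies $0<f\le8$ on $[-1,1]$ and $f\le4$ on $[-1,0]$. It is concave on $[0,1]$, and
$$f(\cos72^\circ)=f(\cos36^\circ)=\lambda^2.$$
For $t\in[0^\circ,180^\circ]$, the inequality $f(\cos t)>\lambda^2$ therefore forces $36^\circ<t<72^\circ$. We claim that $f(\cos t)f(\cos4t)\le\lambda^4$ in this range.

If $t\le67.5^\circ$, then $\cos4t\le0$, so the product is at most $32<\lambda^4$. On $[67.5^\circ,72^\circ]$, both cosines are nonnegative and $\cos t+\cos4t$ increases to $2\cos72^\circ$. Since $f$ increases on $[0,\cos72^\circ]$, concavity gives
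$$\sqrt{f(\cos t)f(\cos4t)}\le f\big(\tfrac12(\cos t+\cos4t)\big)\le\lambda^2.$$
Now read the factors of $|\Pi_m|^2$ from left to right, and pair each factor that exceeds $\lambda^2$ with its successor. Only the last factor can lack a partner. This proves the first bound.

For the second bound, define on $\mathbb R/\mathbb Z$ the positive operator
$$(\mathcal Lv)(\theta)=\frac14\sum_{4\theta'=\theta}|P(\mathrm e(\theta'))|\,v(\theta').$$
The integral in question equals $\int_0^1(\mathcal L^m1)g$. The mean of $|P|^2$ over the four points $\theta'$ is $4$, so $\mathcal L1\le2$. Equality requires $\cos2\pi\theta'\in\{0,\pm1\}$, and hence $\theta=0$. Because $P$ has no zero on the unit circle, it follows that $\mathcal L^21<4$ everywhere. By compactness, $\mathcal L^21\le\mu^2$ for some $\mu\in(1,2)$, and iteration proves the claim. □

### 3.3 Bounds on the Flux

We now pass from exponentials to the discontinuous function $\psi$.

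**Proposition 3.2.** *We have $\mathcal F^0_m(\alpha)\le C\lambda^m$ for all $\alpha$ and $m$, with an absolute constant $C$.*

*Proof.* By (3.2), it suffices to bound $g(\alpha,\beta)=\sum_{j=0}^{M-1}\varepsilon_j\psi(\beta+j\alpha)$ for all real $\alpha,\beta$ and $m\ge1$.

First, we reduce to rational $\alpha$. By left continuity in $\beta$, we may assume that $(\alpha,\beta)$ lies on none of the lines $\beta+j\alpha\in\mathbb Z+1/2$ with $0\le j<M$. It then lies in an open convex polygon cut out by these lines. The abscissas of the vertices are fractions with denominators less than $M$. Taking the mediant of the two extreme abscissas, we find a point $(\alpha',\beta')$ in the polygon with $\alpha'=a/b$ in lowest terms and $b<2M$.

The difference $\psi(\beta+j\alpha)-\psi(\beta'+j\alpha')$ is affine in $j$ and bounded by one. Since $P(1)=2$, the partial sums of $\varepsilon_0,\dots,\varepsilon_{M-1}$ are $O(2^m)$. Summation by parts gives $|g(\alpha,\beta)-g(\alpha',\beta')|\le C2^m$.

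The increments of $j\mapsto\psi(\beta'+j/b)$ equal $1/b$, except that they equal $1/b-1$ in one residue class modulo $b$. Consequently,
$$
\psi(\beta'+j/b)=\sum_{\nu\bmod b}\hat\psi_\nu\,\mathrm e(\nu j/b),\qquad|\hat\psi_\nu|=\frac1{b\,|1-\mathrm e(\nu/b)|}\quad(\nu\not\equiv0). \tag{3.3}
$$
This yields
$$
|g(\alpha,\beta)|\le C2^m+\sum_{1\le\nu\le b/2}\nu^{-1}|\Pi_m(\nu\alpha')|. \tag{3.4}
$$

Next, we estimate the terms of this sum on average. Let $V=4^v<b$, so that $v\le m$. Dirichlet's theorem gives $1\le\nu_0\le V$ with $\delta:=\|\nu_0\alpha'\|_{\mathbb T}\le1/V$. Since $\nu_0<b$, we also have $\delta>1/(2M)$. Let $i\ge0$ be minimal with $4^i\delta\ge1/(4V)$. Then $4^i\delta\le1/V$ and $i\le m-v$.

For any $\theta$, the points $\theta_l=4^i(\theta+l\nu_0\alpha')$, $0\le l<V$, are thus $1/(4V)$-separated modulo one. The large sieve inequality [16] states that
$$\sum_l\Big|\sum_{j=0}^{V-1}c_j\mathrm e(j\theta_l)\Big|^2\le(V+\rho^{-1})\sum_j|c_j|^2$$
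for $\rho$-separated points. Hence $\sum_l|\Pi_v(\theta_l)|\le\sqrt5\,V2^v$. We factor
$$\Pi_m(\theta)=\Pi_i(\theta)\,\Pi_v(4^i\theta)\,\Pi_{m-i-v}(4^{i+v}\theta)$$
and apply Lemma 3.1 to the outer factors. This gives
$$\sum_{l=0}^{V-1}|\Pi_m(\theta+l\nu_0\alpha')|\le CV\lambda^m(2/\lambda)^v.$$

At most $2V$ progressions of length $V$ and difference $\nu_0$ cover $\{1,\dots,V^2\}$. The terms with $16^{v-1}<\nu\le16^v$ therefore contribute at most $C\lambda^m(2/\lambda)^v$ to (3.4). For $v\ge2$, the condition $V<b$ holds whenever such terms occur. We sum over $v\ge2$ and bound the terms with $\nu\le16$ by Lemma 3.1. □

Square-root cancellation would give a flux of size $2^m$. For almost every value, the Hilbert curve does strictly better. Define $\gamma>0$ by $\mu/2=2^{-4\gamma}$.

**Definition 3.3** (Regular values)**.** *A number $\alpha\in(0,1)$ is* regular *if $\mathcal F^1_m(\alpha)\le C_\alpha2^{(1-\gamma)m}$ for all $m$.*

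**Proposition 3.4.** *Almost every $\alpha\in(0,1)$ is regular.*

*Proof.* It suffices to treat $G\in\{1,x_1,x_2\}$. Put $W^G_m(\theta)=\sum_{j=1}^{M-1}\mathrm e(j\theta)G(y_j)\tau_j$. We first show that
$$
\int_0^1|W^G_m(\theta)|\,\mathrm d\theta\le C2^{(1-2\gamma)m}. \tag{3.5}
$$
Let $l=\lfloor m/2\rfloor$, and group the cells into dyadic squares of $4^l$ cells. We discard the steps between these squares and replace $G$ on the $i$th square, counted from zero, by its central value $G_i$. By Parseval's identity, this changes $W^G_m$ by at most $C(2^{m-l}+2^l)$ in $L^2(0,1)$. What remains is
$$\Big(\sum_iG_i\,\mathrm e(i4^l\theta)\,O_i\Big)W^1_l(\theta)$$
with orthogonal matrices $O_i$. The first factor is a function of $4^l\theta$ with $L^2$ norm at most $C2^{m-l}$. By (3.2), the second has modulus at most $|\Pi_l(\theta)|+1$. Lemma 3.1 bounds the $L^1$ norm of the product by $C\mu^l2^{m-l}$, which proves (3.5).

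By the Borel–Cantelli lemma, almost every $\alpha$ satisfies $\|j\alpha\|_{\mathbb T}\ge M^{-2}$ for $0<j<M$ and all large $m$. For any $\beta$, at most one index $j$ then has $\|\beta+j\alpha-1/2\|_{\mathbb T}<M^{-2}/2$. The Fourier sum of $\psi$ of degree $M^3$ differs from $\psi(t)$ by at most $C\min\{1,M^{-3}\|t-1/2\|_{\mathbb T}^{-1}\}$. Therefore
$$
\sup_\beta\Big|\sum_{j=1}^{M-1}\psi(\beta+j\alpha)G(y_j)\tau_j\Big|\le C+\sum_{\nu=1}^{M^3}\nu^{-1}|W^G_m(\nu\alpha)|=:X_m(\alpha).
$$
By (3.5), $\int_0^1X_m\le C(m+1)2^{(1-2\gamma)m}$. Thus $\sum_m2^{-(1-\gamma)m}X_m$ is integrable and hence finite almost everywhere. □

### 3.4 The Resonance at One Fifth

Multiplication by four exchanges $1/5$ and $-1/5$ modulo one. Hence $|\Pi_m(1/5)|=\lambda^m$, and $\Pi_m(1/5)=\lambda^m$ for even $m$. A large flux could still be divergence free, so we exhibit a test function that detects it.

Let $X=2x_1-1$ and $Y=2x_2-1$, and let $\Lambda=(1-|X|)(1-|Y|)$ be the hat function of $D_c$. With $\zeta=\mathrm e(1/5)$, define on level $m$
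$$\mathcal E_m(\phi)=\sum_{j=1}^M\zeta^{j-1}\langle\phi\rangle_j.$$

**Lemma 3.5.** *For all large odd $m$, we have $|\mathcal E_m(\Lambda)|\ge c(\lambda/2)^m$.*

*Proof.* Put $z=\zeta^M\in\{\zeta,\bar\zeta\}$. Then $\mathcal E_m(1)=O(1)$ and $\mathcal E_{m+1}(\phi)=\sum_{i=0}^3z^i\mathcal E_m(\phi\circ H_i)$. Write $\xi^\pm_m=\mathcal E_m((X\pm Y)/2)$ and $\xi^\times_m=\mathcal E_m(XY)$. Summation by parts and (3.2) give
$$
\xi^+_m=\frac{\Pi_m(1/5)}{2^m(1-\zeta)}+O(1),\qquad\xi^-_m=\frac{z\,\overline{\Pi_m(1/5)}}{2^m(1-\zeta)}+O(1).
$$
Both leading terms have modulus $\rho_m:=(\lambda/2)^m/|1-\zeta|$. Up to additive constants, the required compositions are as follows.

| $i$ | $4\,(XY)\circ H_i$ | $4\,\Lambda\circ H_i$ |
|---|---|---|
| 0 | $XY-X-Y$ | $XY+X+Y$ |
| 1 | $XY+X-Y$ | $-XY+X-Y$ |
| 2 | $XY+X+Y$ | $XY-X-Y$ |
| 3 | $XY-X+Y$ | $-XY-X+Y$ |

Since $1+z+z^2+z^3=-z^4$, we obtain
$$
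\begin{aligned}
4\xi^\times_{m+1}&=-z^4\xi^\times_m-2(1-z^2)(\xi^+_m-z\xi^-_m)+O(1),\\
4\mathcal E_{m+1}(\Lambda)&=(1-z)(1+z^2)\xi^\times_m+2(1-z^2)(\xi^+_m+z\xi^-_m)+O(1).
\end{aligned}
$$
The first identity gives $|\xi^\times_{m+1}|\le|\xi^\times_m|/4+2\rho_m+O(1)$. Since $\rho_m$ increases, $|\xi^\times_m|\le3\rho_m+O(1)$.

For even $m$ we have $z=\zeta$ and $\xi^-_m=\zeta\xi^+_m+O(1)$. The second term in the second identity is then $2(1-\zeta^4)\xi^+_m+O(1)$, which has modulus $2(\lambda/2)^m+O(1)$. Because $|1+\zeta^2|<0.62$,
$$4|\mathcal E_{m+1}(\Lambda)|\ge(2-3\cdot0.62)(\lambda/2)^m-O(1).\qquad\square$$

## 4 Convergence Orders

### 4.1 Upper Bounds

A preparatory lemma converts the flux bounds into weak error estimates. For $\kappa\ge1$ we write
$$[\phi]_{s,\kappa}=\sum_{i=0}^s\kappa^{-i}\|\nabla^i\phi\|_{L^1(\mathbb R^2)}.$$

**Lemma 4.1.** *Let $w$ be a control, $d=w-w_n$, $\kappa h\le1$, and $\phi\in W^{2,1}(\mathbb R^2)$. Then*
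$$\Big|\int d\,\phi\Big|\le C\,\kappa h\,[\phi]_{2,\kappa}. \tag{4.1}$$
*If $w=\alpha$ on a dyadic square $Q$ of side at least $h$, then*
$$\Big|\int_Qd\,\phi\Big|\le C_Q(\kappa h)^p[\phi]_{2,\kappa}. \tag{4.2}$$
*If in addition $\alpha$ is regular, then*
$$\Big|\int_Qd\,\phi\Big|\le C_{Q,\alpha}(\kappa h)^2[\phi]_{2,\kappa}, \tag{4.3}$$
$$\Big|\int_Qd\,\phi\Big|\le C_{Q,\alpha}(\kappa h)^{2+\gamma}[\phi]_{3,\kappa}\quad\text{for }\phi\in C_c^\infty(Q). \tag{4.4}$$

*Proof.* Since $\|\phi\|_{L^\infty}\le\|\nabla^2\phi\|_{L^1}$, the end terms in (3.1) are at most $(\kappa h)^2[\phi]_{2,\kappa}$. If $\phi\in C_c^\infty(Q)$, they are at most $Ch^3\|\nabla\phi\|_{L^\infty}\le C(\kappa h)^3[\phi]_{3,\kappa}$, because the first and last cells touch $\partial Q$. They are thus admissible in all four estimates.

Poincaré's inequality gives $|\int(w-\bar w)\phi|\le Ch\|\nabla\phi\|_{L^1}$ and
$$
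|\langle\phi\rangle_{j+1}-\langle\phi\rangle_j|\le Ch^{-1}\|\nabla\phi\|_{L^1(T_j\cup T_{j+1})}. \tag{4.5}
$$
Together with (3.1) on $D_c$, this proves (4.1).

Now let $w=\alpha$ on $Q$. For a dyadic square $R\subset Q$ of side $\ell=2^mh$, let
$$\Sigma_R(\phi)=h^2\sum_{j<j_1,\ T_j\subset R}s_j\big(\langle\phi\rangle_{j+1}-\langle\phi\rangle_j\big).$$
Fix $\sigma\in\{0,1\}$. A polynomial $\pi$ of degree at most $\sigma+1$ satisfies $\langle\pi\rangle_{j+1}-\langle\pi\rangle_j=h\,\tau_j\cdot\nabla\pi(y_j)$. Hence
$$
|\Sigma_R(\pi)|\le Ch^3\mathcal F^\sigma_m(\alpha)\|\nabla\pi\|_{L^\infty(R)}. \tag{4.6}
$$
The summand $1$ in the definition of $\mathcal F_m^\sigma$ accounts for the step that leaves $R$.

Let $R^*$ be the concentric square of side $3\ell$, and let $\hat R$ be the dyadic parent of $R$. Let $\pi_R$ be the $L^2(R^*)$ projection of $\phi$ onto polynomials of degree at most $\sigma+1$. The Bramble–Hilbert lemma and scaling give
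$$
\begin{aligned}
\|\nabla(\phi-\pi_R)\|_{L^1(R^*)}&\le C\ell^{\sigma+1}\|\nabla^{\sigma+2}\phi\|_{L^1(R^*)},\\
\|\nabla(\pi_R-\pi_{\hat R})\|_{L^\infty(R)}&\le C\ell^{\sigma-1}\|\nabla^{\sigma+2}\phi\|_{L^1(\hat R^*)},\\
\|\nabla\pi_R\|_{L^\infty(R)}&\le C\ell^{-2}\|\nabla\phi\|_{L^1(R^*)}.
\end{aligned}
$$

Choose the largest $L$ for which $2^Lh$ exceeds neither $1/\kappa$ nor the side of $Q$. Then $c_Q\le2^L\kappa h\le1$. With $\mathcal Q_m$ denoting the dyadic squares of side $2^mh$ in $Q$, we telescope:
$$
\Sigma_Q(\phi)=\sum_{R\in\mathcal Q_0}\Sigma_R(\phi-\pi_R)+\sum_{m=0}^{L-1}\sum_{R\in\mathcal Q_m}\Sigma_R(\pi_R-\pi_{\hat R})+\sum_{R\in\mathcal Q_L}\Sigma_R(\pi_R).
$$
We apply (4.5) to the first sum and (4.6) to the others. The enlarged squares of each size have bounded overlap, so
$$
|\Sigma_Q(\phi)|\le C\Big((\kappa h)^{\sigma+2}\sum_{m=0}^L2^{(\sigma-1)m}\mathcal F^\sigma_m(\alpha)+\kappa h\,4^{-L}\mathcal F^\sigma_L(\alpha)\Big)[\phi]_{\sigma+2,\kappa}.
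$$
Proposition 3.2 with $\sigma=0$ gives (4.2). Since $\mathcal F_m^0\le\mathcal F_m^1$, Definition 3.3 gives (4.3) for $\sigma=0$ and (4.4) for $\sigma=1$. □

**Theorem 4.2.** *Consider one of the following cases:*

1. *$w$ is any control, and $r=1$;*
2. *$w$ is a step control, and $r=p$;*
3. *$w$ is a step control whose values are regular or lie in $\{0,1\}$, and $r=2$.*

*There are constants $c,C>0$ such that*
$$E_n(w)\le CK(kh)^r\qquad\text{whenever}\qquad K(kh)^r\le c.$$
*In the first case the constants are independent of $w$. In the second they depend on $w$ only through its grid.*

*Proof.* For small $c$, we have $kh\le1$, and in the last two cases the rounding grid refines the grid of $w$. We apply Lemma 2.2(1) with $\tilde w=w_n$. Let $\chi\in C_c^\infty(D)$ equal one on $D_c$, and put $\phi=\chi q\tilde Uy$. By (2.2) and the Cauchy–Schwarz inequality, $[\phi]_{2,k}\le CK\|\tilde U\|\|Z\|$.

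We use Lemma 4.1 with $\kappa=k$, in the last two cases on each square where $0<w<1$. It gives $\|Z\|\le CK(kh)^r\|\tilde U\|$. Hence $E_n\le CK(kh)^r(1+E_n)$, which proves the claim. □

### 4.2 Sharpness

The orders $1$ and $p$ cannot be improved. The sharpness of order two will follow from Theorem 5.1.

**Theorem 4.3.** *Fix $k$ and $u_0$.*

1. *There are controls $w^{(n)}$ that converge to $1/2$ in $C^\infty(\overline{D_c})$ and satisfy $E_n(w^{(n)})\ge ch$ for all large $n$.*
2. *Let a control $w$ equal $a/b$ on a dyadic square $Q$ on which $q\not\equiv0$. Suppose that $a/b$ is in lowest terms and $b$ is an odd multiple of five. Then $E_n(w)\ge ch^p$ for all large $n$. If $w$ is a step control, then $ch^p\le E_n(w)\le Ch^p$ for all large $n$.*

*Proof.* For the first claim, let $w=\frac121_{D_c}$. Choose an open set $O\subset D_c$ on which $qU(w)\ne0$ and a real function $0\ne\phi\in C_c^\infty(O)$. For odd $j$, let $\sigma_j\in\{\pm1\}$ be a sign of $\langle\phi\rangle_{j+1}-\langle\phi\rangle_j$. With $t=\exp(-1/h)$, put
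$$w^{(n)}=w+t\,\eta\sum_{j\text{ odd}}\sigma_j(1_{T_{j+1}}-1_{T_j}).$$
For large $n$ these are controls, and they converge as required. Their rounding has $s_j=\sigma_j(1/2-t)$ for odd $j$ and $s_j=0$ for even $j$. If $\tilde w$ denotes the rounded control, (3.1) gives
$$\Big|\int(w-\tilde w)\phi\Big|\ge(\tfrac12-t)h^2\sum_{j\text{ odd}}|\langle\phi\rangle_{j+1}-\langle\phi\rangle_j|-Ct.$$
In every dyadic square of sixteen cells, the first and fifth steps are perpendicular. The sum is therefore at least $c/h$ for large $n$. Lemma 2.2(2) gives $\|U(\tilde w)-U(w)\|\ge ch$, while Lemma 2.2(1) gives $\|U(w^{(n)})-U(w)\|\le Ct$. The first claim follows.

For the second claim, choose an open set $O\subset Q$ on which $qU\ne0$ and a dyadic square $R\Subset O$. Fix $l$ with $4^l\ge b$. For each large $n$, subdivide $R$ either $l$ or $l+1$ times, so that each subsquare contains $M=4^m$ cells with $m$ odd. Let $\Lambda_0,\dots,\Lambda_{b-1}$ be the hat functions of the first $b$ subsquares, extended by zero. At most $2b$ different functions occur as $n$ varies, and $n-m$ is bounded.

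On the $j$th cell of $R$, the error $d=w-w_n$ has the value
$$\psi(\beta+ja/b)-\psi(\beta+(j-1)a/b)=\sum_{\theta\in b^{-1}\mathbb Z/\mathbb Z}c_\theta\,\mathrm e((j-1)\theta).$$
By (3.3), $|c_{1/5}|\ge|1-\zeta|/(2b)$ for every $\beta$. The function $\Lambda$ is invariant under the symmetries of the square, so
$$\int d\,\Lambda_i=h^2\sum_\theta c_\theta\,\mathrm e(iM\theta)\sum_{j=1}^M\mathrm e((j-1)\theta)\langle\Lambda\rangle_j,$$
where the last means are taken on level $m$. Since $b$ is odd, multiplication by $M$ permutes the frequencies $\theta$. Hence
$$\frac1b\sum_{i=0}^{b-1}\zeta^{-iM}\int d\,\Lambda_i=h^2c_{1/5}\,\mathcal E_m(\Lambda).$$
Because $\lambda/2=2^{2-p}$, Lemma 3.5 gives $|\int d\,\Lambda_i|\ge c_1h^p$ for some $i$.

It remains to smooth the test function. Let $\Lambda_i^\delta$ be its mollification at scale $\delta$ with an even kernel. Since $\nabla^2\Lambda_i$ is a finite measure, $[\Lambda_i-\Lambda_i^\delta]_{2,1/\delta}\le C\delta^2$, where second derivatives are measured in total variation. Estimate (4.2) extends to such functions by approximation. For $h\le\delta$ it yields
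$$\Big|\int_Q d\,(\Lambda_i-\Lambda_i^\delta)\Big|\le C\delta^{2-p}h^p.$$
Fix $\delta$ so small that $C\delta^{2-p}\le c_1/2$ and every $\Lambda_i^\delta$ is supported in $O$. Lemma 2.2(2), applied to these finitely many functions, proves the lower bound. Theorem 4.2 supplies the upper bound. □

In particular, the constant control $0.2$ converges with order exactly $p$.

### 4.3 Controls of Bounded Variation

Up to a logarithm, order two remains typical without the step structure.

**Theorem 4.4.** *Fix $k$ and $u_0$, and let $w$ be a control of bounded variation. Let $I$ be a compact interval such that $w^t=w+t1_{D_c}$ is a control for every $t\in I$. For all large $n$,*
$$\Big(\int_IE_n(w^t)^2\,\mathrm dt\Big)^{1/2}\le Ch^2\sqrt{\log(1/h)}.$$

*Proof.* By continuity and compactness, $K(k,w^t)$ is bounded on $I$. Theorem 4.2 thus gives $E_n(w^t)\le1$ uniformly for large $n$. Let $d^t$ be the rounding error of $w^t$. Since $H^2(\mathbb R^2)$ is an algebra, Lemma 2.2(1) and (2.2) imply $E_n(w^t)\le C\|d^t\|_{H^{-2}(\mathbb R^2)}$.

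We have $s_j=\psi(A_j+jt)$ with $A_j$ independent of $t$. The function $\psi$ has mean zero and Fourier coefficients of modulus $1/(2\pi|\nu|)$. This gives the classical estimate
$$\Big|\int_0^1\psi(A_i+it)\psi(A_j+jt)\,\mathrm dt\Big|\le\frac{\gcd(i,j)^2}{12\,ij}.$$
Writing $i/j=a/b$ in lowest terms, we bound the sum of the right-hand sides over $i,j\le4^n$ by $\sum_{a,b\ge1}4^n/(ab\max\{a,b\})\le Ch^{-2}$.

Take $\phi(x)=e^{-\mathrm i\xi\cdot x}$ in (3.1). The differences of consecutive means are at most $h|\xi|$. Poincaré's inequality for functions of bounded variation gives $|\int(w-\bar w)\phi|\le Ch^2|\xi|$. As $I$ has length at most one, we obtain
$$\int_I|\widehat{d^t}(\xi)|^2\,\mathrm dt\le Ch^4(1+|\xi|^2).$$
We multiply by $(1+|\xi|^2)^{-2}$ and integrate over $|\xi|\le1/h$, which gives $Ch^4\log(1/h)$. By Plancherel's theorem, the remaining frequencies contribute at most $Ch^4$. □

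## 5 Dependence on the Wave Number

For a regular value, (4.4) shows that the part of the error that is linear in $w-w_n$ has order higher than two when tested against smooth functions supported in $Q$. The quadratic part has a sign, and it accumulates as the wave propagates.

**Theorem 5.1** (Pollution)**.** *Let a control $w$ equal a regular value $\alpha$ on a dyadic square $Q$. Let $B\subset Q$ be a closed disc on which $q>0$, and let $\vartheta>0$. There is $c>0$, independent of $k$, $n$, and $u_0$, such that*
$$E_n(w)\ge c\min\{1,k^3h^2\}$$
*whenever $kh\le c$ and $\|U(w)\|_{L^2(B)}\ge\vartheta\|U(w)\|$.*

*Proof.* We use the notation of (2.3) with $\tilde w=w_n$. We normalize $\|U\|=1$ and may assume that $E:=\|Z\|\le1$. Fix a real $\chi\in C_c^\infty(Q)$ that equals one on $B$. The coefficient $1+qw$ is smooth in $Q$, so interior regularity gives
$$\|\nabla^iU\|_{L^2(\operatorname{supp}\chi)}\le Ck^i,\qquad 0\le i\le3. \tag{5.1}$$
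On $\mathbb R^2$ define
$$F=d\,q\chi U,\qquad Y=(k^2-\Delta)^{-1}F,\qquad\mathcal J=\int F\bar Y=\int\big(|\nabla Y|^2+k^2|Y|^2\big).$$

First, we show that $\mathcal J\ge ch^2$. The function $v=\eta F$ is smooth, and $\int(|\nabla v|^2+k^2|v|^2)\le Ch^{-2}$. On $Q$ we have $|d|\ge\min\{\alpha,1-\alpha\}$. Poincaré's inequality on the cells and (5.1) therefore give
$$\int F\bar v\ge c\int\eta|q\chi U|^2\ge c\big(\|q\chi U\|^2-Ckh\big).$$
For small $kh$, the right-hand side is bounded below by a positive constant. On the other hand, $F=(k^2-\Delta)Y$ and the Cauchy–Schwarz inequality give $|\int F\bar v|^2\le C\mathcal Jh^{-2}$. This proves the bound.

Second, we show that $\|Y\|_{L^2(\mathbb R^2)}\le Ch^2$. For $g\in L^2(\mathbb R^2)$, put $v=(k^2-\Delta)^{-1}g$. Then $\|\nabla^iv\|_{L^2}\le Ck^{i-2}\|g\|_{L^2}$ for $i\le2$. By (4.3) and (5.1),
$$\Big|\int Y\bar g\Big|=\Big|\int d\,q\chi U\bar v\Big|\le C(kh)^2k^{-2}\|g\|_{L^2}.$$

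Third, we relate $\mathcal J$ to $E$. Multiplying the first equation in (2.3) by $\chi^2\bar U$ and using that $\bar U$ solves the same differential equation as $U$, we obtain
$$
k^2\int d\,q\chi^2|U|^2+k^2\int\bar F\chi Z=\int Z\big(2\nabla(\chi^2)\cdot\nabla\bar U+\bar U\Delta(\chi^2)\big). \tag{5.2}
$$
The right-hand side has modulus at most $CkE$. By (4.4) and (5.1), the first term on the left has modulus at most $Ck^2(kh)^{2+\gamma}$.

The second equation in (2.3) gives $(k^2-\Delta)(\chi Z)=-k^2F+G$, where
$$G=k^2(2+qw_n)\chi Z-2\nabla\chi\cdot\nabla Z-Z\Delta\chi.$$
Since $\|\Delta Z\|\le Ck^2$, Caccioppoli's inequality yields
$$\|\nabla Z\|^2_{L^2(Q)}\le C\|Z\|\big(\|\Delta Z\|+\|Z\|\big)\le Ck^2E.$$
Thus $\|G\|\le Ck^2\sqrt E$, and
$$\int\bar F\chi Z=\int\bar Y(-k^2F+G)=-k^2\mathcal J+O(k^2h^2\sqrt E).$$
Inserting this into (5.2), we find
$$c\,k^4h^2\le k^4\mathcal J\le CkE+Ck^4h^2\big((kh)^\gamma+\sqrt E\big).$$
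For small $kh$, either $E$ exceeds a fixed positive constant, or the last term can be absorbed and $E\ge ck^3h^2$. □

For fixed $k$ and $u_0$, unique continuation provides some $\vartheta>0$. Proposition 3.4 and Theorems 4.2 and 5.1 therefore show that almost every step control on a given grid satisfies $ch^2\le E_n(w)\le Ch^2$ for large $n$.

We close with a class of scatterers for which the hypotheses of both theorems hold uniformly in $k$.

**Corollary 5.2.** *Let $D$ be an axis-parallel rectangle and $u_0=e^{\mathrm ikx_2}$. Let $q\in C_c^\infty(D_c)$ satisfy $|x\cdot\nabla q|\le1/2$, and let $w=\alpha1_{D_c}$ with $\alpha$ regular. There are $k_0,c,C>0$ such that*
$$c\min\{1,k^3h^2\}\le\min\{1,E_n(w)\}\le C\min\{1,k^3h^2\}$$
*for all $k\ge k_0$ and all $n$ with $kh\le c$.*

*Proof.* The domain is star-shaped with respect to a ball around the origin, and $\mathsf n=1+\alpha q$ satisfies $\mathsf n+x\cdot\nabla\mathsf n\ge1/2$. Under these conditions, [6, Appendix A] shows that the solution of
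$$-\Delta y-k^2\mathsf ny=f\ \text{ in }D,\qquad\partial_\nu y-\mathrm iky=g\ \text{ on }\partial D$$
satisfies $k\|y\|\le C(\|f\|+\|g\|_{L^2(\partial D)})$ for $k\ge1$. Hence $K\le Ck$ and $\|U\|\le C$, and Theorem 4.2 gives the upper bound.

For the lower bound, we need a disc $B\subset\{q>0\}$ with $\|U\|_{L^2(B)}\ge c$ for large $k$. Let $t_0$ be the minimum of $x_2$ on $\operatorname{supp}q$. For some $\delta>0$, the method of characteristics gives a smooth solution of $|\nabla\Theta|^2=\mathsf n$ on $\{x_2<t_0+\delta\}$ with $\Theta=x_2$ for $x_2\le t_0$. Choose a closed disc $B$ in this half-plane on which $q>0$.

Solve $2\nabla\Theta\cdot\nabla A+A\Delta\Theta=0$ for a smooth nonzero amplitude $A\ge0$, supported in a thin tube of rays that runs from the lower side $\Gamma$ of $D$ to the center of $B$. Cut $A$ off smoothly inside $B$. Then $v=Ae^{\mathrm ik\Theta}$ satisfies
$$|(\Delta+k^2\mathsf n)v|\le C(1+k1_B).$$
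It vanishes near the other three sides of $D$, and $\partial_\nu\bar v=\mathrm ik\bar v$ on $\Gamma$. Testing (2.1) with $v$ and integrating by parts gives
$$2k\int_\Gamma A=\Big|\int_DU\,(\Delta+k^2\mathsf n)\bar v\Big|\le C+Ck\|U\|_{L^2(B)}.$$
Thus $\|U\|_{L^2(B)}\ge c$ for large $k$, and Theorem 5.1 applies. □

**Remark 5.3.** *Under this law, multiplying $k$ by five costs $\frac32\log_25\approx3.5$ additional refinements. This agrees qualitatively with the delayed convergence in [13, Fig. 5]. That experiment uses a different geometry and a control defined on the finest grid, so Corollary 5.2 does not apply to it literally.*

## 6 Conclusion

For SUR along the planar Hilbert curve, second-order convergence comes from cancellation between the rounding residuals and the directions of the curve. Among step controls, it holds for almost all values, while a dense set of values attains the exact worst-case order $3-\log_4(4+\sqrt5)$. For regular values, the quadratic effect of rounding causes pollution whenever a fixed share of the field meets the fractional material, and the resulting law $k^3h^2$ is sharp under the nontrapping bound.

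We have not determined the order for an individual smooth nonconstant control. Other orderings, three-dimensional domains, and more than two materials also remain open.
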